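# Polylogarithmic hardness of hypergraph vertex separation with fixed capacity, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study minimum vertex separators in hypergraphs when the shore capacity $u$ is a constant. Assuming the Unique Games Conjecture, we show for every sufficiently large $u$ that it is $\mathcal{NP}$-hard to approximate the separator size within a factor $(\log u)^{c}$, where $c>0$ is an absolute constant. This remains true if the algorithm may use arbitrarily many shores and any larger constant capacity. For arbitrarily many shores a ratio of $O(\log u)$ is known, so the best ratio is $(\log u)^{\Theta(1)}$ unless $\mathcal P=\mathcal{NP}$. Under the same assumptions, the shore formulation of Bastubbe and Lübbecke has no polynomial-time strengthening whose gap on the separator size is independent of $u$. The hardness carries over to path transversal and to vertex deletion to bounded treewidth.

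**Keywords** Hypergraph · Vertex separator · Hardness of approximation · Integrality gap · Unique games

**Mathematics Subject Classification** 90C27 · 68Q17 · 90C10

## 1 Introduction

An instance of the capacitated hypergraph vertex separator problem (CHVS) consists of a hypergraph $\mathcal H=(\mathcal V,\mathcal E)$, a capacity $u$, and a bound $k\in\mathbb N\cup\{\infty\}$. A solution selects at most $k$ disjoint *shores* of at most $u$ vertices each, so that no hyperedge meets two of them. The vertices outside the shores form the *separator*, whose minimum size we denote by $\mathrm{OPT}(\mathcal H,k,u)$. For $k=\infty$, the only requirement is that every connected component left after deleting the separator has at most $u$ vertices. Replacing each hyperedge by a clique gives an equivalent instance on a graph.

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The *density* of a subset of a finite set is its probability under the uniform distribution.

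**Applications and literature** The CHVS models the permutation of a matrix into block-diagonal form with a small border [3]. Bastubbe and Lübbecke [1] solve it by branch-and-price. For $k=\infty$, their master relaxation is

$$z_{\mathrm{MLP}}=\max\Big\{\sum_R |R|\lambda_R \;:\; \sum_{R:\,R\cap e\ne\emptyset}\lambda_R\le 1\ \ \forall e\in\mathcal E,\ \ \lambda\ge0\Big\},\tag{MLP}$$

where $R$ ranges over the sets of at most $u$ vertices. Their algorithm is particularly successful for many shores and small capacity. For fixed $u$, (MLP) has polynomial size. One may therefore hope that cutting planes or better preprocessing bring the bound $|\mathcal V|-z_{\mathrm{MLP}}$ within a universal constant of the optimum.

For $k=\infty$, Lee [14] gives an $O(\log u)$-approximation that runs in polynomial time for fixed $u$. Gupta et al. [8] obtain the same ratio for deleting vertices to reach treewidth, pathwidth, or treedepth at most $u$. The hardness results of Bui and Jones [4], and Lee's reduction from Densest Subgraph [14], need a capacity that grows with the instance.

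For fixed capacity, the best published lower bound we know is the factor 2 inherited from Vertex Cover [12]; see [8]. Gupta et al. ask whether a terminal version of the problem, which contains ours, has a bicriteria approximation with both factors absolute constants. The survey [6] asks whether treewidth deletion has a universal constant ratio.

**Our contribution** Under the Unique Games Conjecture [9], we answer both questions negatively, with a lower bound that is a power of the known upper bound. A proof of the conjecture has recently been announced [18]; we keep it as an explicit hypothesis. Throughout, $c=1/7000$. We have not optimized this constant.

**Theorem 1** *Assume the Unique Games Conjecture. Fix a sufficiently large $u$ and any $u'\ge u$. Given $\mathcal H$ and an integer $b$, it is $\mathcal{NP}$-hard to distinguish*
$$\mathrm{OPT}(\mathcal H,\lceil|\mathcal V|/u\rceil,u)\le b\qquad\text{from}\qquad \mathrm{OPT}(\mathcal H,\infty,u')>(\log u)^c\,b .$$

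The theorem covers both $k=\infty$ and the smallest $k$ with $ku\ge|\mathcal V|$. Since $u$ is fixed, it also excludes running times of the form $|\mathcal V|^{f(u)}$.

**Corollary 1** *Assume the Unique Games Conjecture and fix a sufficiently large $u$. For each of the following properties, it is $\mathcal{NP}$-hard to approximate within $(\log u)^c$ the minimum number of vertices whose deletion gives a graph that property: no path on $u+1$ vertices; treewidth at most $u$; pathwidth at most $u$; treedepth at most $u$.*

For (MLP) itself, the construction needs no complexity assumption.

**Corollary 2** *For every sufficiently large $u$ and every $u'\ge u$, there is a hypergraph with $\mathrm{OPT}(\mathcal H,\infty,u')>(\log u)^c(|\mathcal V|-z_{\mathrm{MLP}})$, where (MLP) is taken with capacity $u$.*

The main difficulty is that the components of a yes-instance must have constant size. To get a gap $g$, we can afford only size $2^{\mathrm{poly}(g)}$.

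Our hyperedges are multisets of *tokens*. A token consists of a location in a power of a unique game and a few linear equations on the label at that location. A good labeling lets us freeze the tokens whose equations it satisfies, and this confines each component to one neighborhood. Conversely, a small separator yields short lists of labels. If the game has small value, every listed label depends on some token, which in turn needs a label of its own. We show that such a chain of dependencies can neither stop nor close into a cycle.

Several ingredients come from earlier work. Spreading tokens over the two ends of an edge is taken from the product complexes of [7, 15]. The equations resemble the Grassmann encoding of [11]. The unions of two subspaces in Sect. 2.2 play the role of small Kakeya sets, cf. [13], and their analysis starts from the Fourier proof of the linearity test [2]. The entropy estimate in Sect. 3.2 is familiar from parallel repetition [19].

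## 2 The reduction

Let $g$ be a sufficiently large power of two. All asymptotic notation refers to $g\to\infty$. Put

$$\varepsilon=2^{-r}=g^{-110},\quad D=g\varepsilon^{-2}=g^{221},\quad t=D^{16},\quad \eta=D^{-17},\quad \zeta=2^{-D^8},\quad s=D^{26},$$

and let $A=\mathbb F_2^s$.

### 2.1 Shift games

A *shift game* is a bipartite multigraph $G$ with an element $\theta_e\in A$ on each edge. A labeling $L:V(G)\to A$ satisfies $e=ww'$ if $L(w)+L(w')=\theta_e$. The *value* of $G$ is the largest fraction of edges satisfied by a labeling.

We call $G$ *$n_0$-spread* if every vertex coloring that uses each color at most $n_0$ times makes at most a $\zeta$ fraction of the edges monochromatic.

The Unique Games Conjecture states that for every $\delta>0$ there is an $n$ for which it is $\mathcal{NP}$-hard to distinguish unique games over $[n]$ of value at least $1-\delta$ from those of value at most $\delta$. The games may be taken unweighted and left-regular [12].

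**Proposition 1** *There is a $\Delta=2^{O(D^8)}$ such that the following holds for every $n_0$.*

*(a) There is an $n_0$-spread $\Delta$-regular shift game of value at most $\zeta$.*

*(b) Under the Unique Games Conjecture, it is $\mathcal{NP}$-hard to distinguish value at least $1-\eta$ from value at most $\zeta$ for $n_0$-spread $\Delta$-regular shift games.*

*Proof* We prove (b) in three standard steps.

*Step 1: the alphabet.* This is the reduction of Khot et al. [10], with $A$ in place of a cyclic group. Let $\rho=1-\eta/2$, and let $T_\rho$ be the noise operator on $A^n$.

We use [17, Theorem 4.4] together with Gaussian hypercontractivity. For every $\kappa>0$ there are $d$ and $\tau>0$, independent of $n$, with the following property. If $h:A^n\to[0,1]$ has mean $\mu$ and all its degree-$d$ influences are at most $\tau$, then $\langle h,T_\rho h\rangle\le\mu^{2/(1+\rho)}+\kappa$. We take $\kappa=2^{-s}\zeta/8$.

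Give each right vertex $v$ of the unique game two tables $F_v,F'_v:A^n\to A$. They are folded, so adding $(a,\dots,a)$ to the argument adds $a$ to the entry. Choose a left vertex $w$, two independent neighbors $v,v'$, and $\rho$-correlated $x,x'\in A^n$. Test whether $F_v(x\circ\pi_{wv})=F'_{v'}(x'\circ\pi_{wv'})$, where the $\pi$ are the constraints of the unique game. These tests form a shift game. In the yes-case, coordinate functions pass with probability at least $1-\eta/2-2\delta$.

For the no-case, let $h_{w,a}(x)=\Pr_v[F_v(x\circ\pi_{wv})=a]$, and define $h'_{w,a}$ likewise. These functions have mean $2^{-s}$. Given $w$, the test passes with probability $\sum_a\langle h_{w,a},T_\rho h'_{w,a}\rangle$. If all their degree-$d$ influences are at most $\tau$, Cauchy–Schwarz bounds this by $2^{-\eta s/4}+\zeta/8\le\zeta/4$.

So if the value exceeds $\zeta/2$, at least a $\zeta/4$ fraction of the $w$ have an influential coordinate. By convexity, the corresponding coordinate has degree-$d$ influence at least $\tau/2$ on a level set of a table at a $\tau/2$ fraction of the neighbors of $w$. Each right vertex has at most $2^{s+2}d/\tau$ such coordinates. Choosing among them at random gives the unique game a positive value independent of $n$ and $\delta$. For small $\delta$, we obtain hardness of value $1-\eta$ versus $\zeta/2$.

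*Step 2: the degree.* For each vertex $w$, put a $d_1$-regular multigraph $X_w$ on the set of edges at $w$, with nontrivial normalized eigenvalues at most $\zeta/4$ in absolute value. Powers of expanders achieve this with $d_1=\zeta^{-O(1)}$.

The new game has a left and a right copy of each old edge as its vertices. For every old edge $e=ww'$, join the left copy of each $X_w$-neighbor of $e$ to the right copy of each $X_{w'}$-neighbor of $e$, with shift $\theta_e$. The new game is $d_1^2$-regular, and its value is at least the old one.

Given a new labeling, compare the distribution of labels on the $X_w$-neighbors of $e$ with their distribution on all of $X_w$. The mean Euclidean distance is at most $\zeta/4$, and likewise at $w'$. Hence the value grows by at most $\zeta/2$.

*Step 3: spreading.* Let $H$ be a $(2/\zeta)$-regular graph of girth greater than $n_0$ [5]. For every edge $e=ww'$ and every ordered pair $(h,h')$ of adjacent vertices of $H$, join $(w,h)$ to $(w',h')$ with shift $\theta_e$. The result is an edge-disjoint union of copies of the game and has the same value. Its degree $\Delta=2d_1^2/\zeta$ does not depend on $n_0$.

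A color class of size at most $n_0$ projects to a set inducing a forest in $H$. Orient this forest with out-degrees at most one. Every monochromatic edge then leaves one of its ends along the out-edge. There are thus at most $d_1^2$ monochromatic edges per vertex, which is a $\zeta$ fraction of all edges.

For (a), apply Steps 2 and 3 to two vertices joined by one edge for each element of $A$. That game has value $2^{-s}$. □

### 2.2 Covering by two subspaces

Let $W$ be the space of affine functions $A\to\mathbb F_2$. For a tuple $B$ of such functions, let $Z(B)$ be their common zero set. For uniform $B\in W^{2r}$, a given point lies in $Z(B)$ with probability $\varepsilon^2$. Two given distinct points do so with probability $\varepsilon^4$.

A pair $(X,Y)\in W^r\times W^r$ *covers* $B\in W^{2r}$ if $Z(B)\subseteq Z(X)\cup Z(Y)$.

**Proposition 2** *Let $\mathcal P\subseteq W^r\times W^r$ have density at most $g^{10}\varepsilon$. Let $\mathcal B$ be the set of $B\in W^{2r}$ all of whose covering pairs lie in $\mathcal P$. Then there is a set $\Lambda\subseteq A$ with $|\Lambda|\le2g^{44}$ such that $\{B\in\mathcal B: Z(B)\cap\Lambda=\emptyset\}$ has density less than $g^{-2}\varepsilon^2$.*

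*Proof* Let $U=\{X:(X,Y)\in\mathcal P\text{ for all }Y\}$. Its density $\alpha$ is at most $g^{10}\varepsilon$. If $B=(X,Y)\in\mathcal B$, then $X$, $Y$ and $X+Y$ vanish on $Z(B)$, so all three belong to $U$. In particular, $\mathcal B$ has density at most $g^{20}\varepsilon^2$.

We build $\Lambda$ greedily. Suppose that the remaining set $\mathcal B'=\{B\in\mathcal B:Z(B)\cap\Lambda=\emptyset\}$ has density $d\ge g^{-2}\varepsilon^2$, and put $\beta=g^{-22}/2$. We will find a point that lies in $Z(B)$ for at least a $\beta$ fraction of $\mathcal B'$. The process then ends after at most $g^{20}/(\beta g^{-2})=2g^{44}$ steps.

Let $\nu(X)=\Pr_Y[(X,Y)\in\mathcal B']/d$ and $h=\mathbf 1_U$. Then $\nu$ has mean one and is supported on $U$, and $h*h\ge d\nu$. Therefore
$$\frac d\alpha\le d\,\mathbb E\nu^2\le\mathbb E[\nu\cdot(h*h)]=\alpha^2+\sum_{\chi\ne0}\hat\nu(\chi)\hat h(\chi)^2 .$$
Since $\sum_\chi\hat h(\chi)^2=\alpha$, some $\chi\neq0$ satisfies $\hat\nu(\chi)\ge d/\alpha^2-\alpha\ge\beta$.

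For $\chi\in(W^*)^{2r}$, let $\Phi(\chi)=\mathbb E_{B\in\mathcal B'}(-1)^{\sum_i\chi_i(B_i)}$. Padding with zeros, we have found a nonzero $\chi$ with $\Phi(\chi)\ge\beta$. The set $\mathcal B'$ is invariant under invertible linear recombinations of the entries of $B$. So $\Phi(\chi)$ depends only on the span of $\chi_1,\dots,\chi_{2r}$.

If this span had dimension at least two, it would be shared by at least $\varepsilon^{-4}/2$ tuples. Parseval's identity would give $\beta^2\varepsilon^{-4}/2\le1/d\le g^2\varepsilon^{-2}$, which is false. So the span is $\{0,\psi\}$ for a nonzero functional $\psi$. Averaging $\Phi$ over $\{0,\psi\}^{2r}$ shows that at least a $\beta$ fraction of $\mathcal B'$ lies in $(\ker\psi)^{2r}$.

If $\psi(1)=1$, then $\psi$ is evaluation at a point of $A$, and this point is as required.

Suppose instead that $\psi(1)=0$. Choose $l\in W$ with $\psi(l)=1$, so that also $\psi(l+1)=1$. The map
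$$\big((B',B''),a,a'\big)\longmapsto\big(B'+a\,l,\ B''+a'(l+1)\big)$$
is a bijection from $(\ker\psi)^{2r}\times\mathbb F_2^r\times\mathbb F_2^r$ to $W^r\times W^r$. The image covers $(B',B'')$, because at every point either $l$ or $l+1$ vanishes. The density of $\mathcal B'$ within $(\ker\psi)^{2r}$ is at least $\beta d\varepsilon^{-2}\ge\beta g^{-2}$. Hence $\mathcal P$ has density at least $\beta g^{-2}>g^{10}\varepsilon$, a contradiction. □

### 2.3 The hypergraph

Let $G$ be a $\Delta$-regular shift game with edge set $E$. Replace every edge $e$ by a path $e^0e^1e^2e^3$ from its left end $e^0$ to its right end $e^3$. This gives a simple graph $\Gamma$. For equal or adjacent vertices $w,w'$ of $\Gamma$, put $\theta(w,w')=\theta_e$ if $\{w,w'\}=\{e^1,e^2\}$, and $\theta(w,w')=0$ otherwise.

**Tokens and labels** A *token* is a pair $a=(y,B)$ with *location* $y\in V(\Gamma)^t$ and *equations* $B\in W^{2r}$. A nonempty multiset $x$ of tokens is *coherent* if, for each $j\in[t]$, the $j$-th coordinates of its locations lie in one edge of $\Gamma$. At most $n_1=(\Delta+1)^t|W|^{2r}$ tokens are coherent with a given one.

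A *label* of a coherent $x$ is a map $\sigma$ from its locations to $A$ such that
$$\sigma(y)+\sigma(y')=\sum_{j\in[t]}\theta(y_j,y'_j)$$
for all its locations $y,y'$. Any value at one location extends to exactly one label. So $x$ has $|A|$ labels, and restriction identifies the labels of any coherent superset with those of $x$.

The token $(y,B)$ *accepts* $\sigma$ if $\sigma(y)\in Z(B)$. Fix a location $y_x$ in each $x$. A pair $P=(X,Y)\in W^r\times W^r$ *accepts* a label $\sigma$ of $x$ if $\sigma(y_x)\in Z(X)\cup Z(Y)$.

**Hyperedges and vertices** A *state* is a coherent multiset of $D$ tokens. There is one hyperedge for each state. For each coherent multiset $x$ of $D-1$ tokens, there are two kinds of vertices with *base* $x$.

- A *swap vertex* $(x,a,a')$ exists whenever $x+a+a'$ is coherent. It lies in the hyperedges $x+a$ and $x+a'$.
- A *cover vertex* $(x,P)$ exists for every pair $P$. It lies in each hyperedge $x+a$ for which every label accepted by $a$ is accepted by $P$.

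**Multiplicities** A *center* is a sequence $p=((e_j,h_j))_{j\in[t]}$ with $e_j\in E$ and $h_j\in\{0,\dots,3D\}$. It defines a distribution $\mu_p$ on tokens. The equations are uniform, the coordinate $y_j$ equals $e_j^n$ with probability $\max\{0,1-|h_j/D-n|\}$, and all these choices are independent. Random tokens are always drawn independently from $\mu_p$, for one common uniform center $p$.

Give $(x,a,a')$ the weight $\varepsilon^{-2}\Pr[x,a,a']$, and give $(x,P)$ the weight $\varepsilon^{-1}|W|^{-2r}\Pr[x]$. These weights are positive multiples of $1/Q$, where
$$Q=\big(|E|(3D+1)D^{D+1}\big)^t\,|W|^{2r(D+1)} .$$
To obtain the unweighted hypergraph $\mathcal H$, replace a vertex of weight $\omega$ by $Q\omega$ copies lying in the same hyperedges. For fixed $g$, the construction takes polynomial time, and $|\mathcal V|=Q(\varepsilon^{-2}+\varepsilon^{-1})\le QD$.

A given location can occur only if each of its coordinates lies on the path of the corresponding $e_j$. Thus $\Pr[x]\le(\Delta/|E|)^t$. The number of vertices of $\mathcal H$ whose base contains a given token is therefore at most
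$$2n_1^{D}\cdot Q\varepsilon^{-2}(\Delta/|E|)^t\le 2^{O(D^{27}\log D)}\le u_0:=2^{D^{28}}/D. \tag{1}$$

### 2.4 Small separators

**Proposition 3** *If $G$ has value at least $1-\eta$ and $u\ge Du_0$, then $\mathrm{OPT}(\mathcal H,\lceil|\mathcal V|/u\rceil,u)\le6Q$.*

*Proof* Extend an optimal labeling $L$ to $\Gamma$ by $L(e^1)=L(e^0)$ and $L(e^2)=L(e^3)$. Put $\sigma^*(y)=\sum_jL(y_j)$, and call a token $(y,B)$ *frozen* if $\sigma^*(y)\in Z(B)$.

Call a base $x$ *exceptional* if it has no frozen token, or if some coordinate of one of its locations is $e^1$ or $e^2$ for a violated edge $e$. This has probability at most $(1-\varepsilon^2)^{D-1}+t\eta\le\varepsilon^2$. If $x$ is not exceptional, then $\sigma^*$ is a label of every coherent superset of $x$.

Delete all copies of the following vertices:

- those with an exceptional base;
- swap vertices $(x,a,a')$ with $a$ or $a'$ frozen;
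- cover vertices $(x,P)$ for which $P$ accepts $\sigma^*$.

The deleted weight is at most $\varepsilon^{-2}\cdot3\varepsilon^2+\varepsilon^{-1}(\varepsilon^2+2\varepsilon)\le6$.

If a remaining vertex with base $x$ lies in the hyperedge $x+a$, then $a$ is not frozen. So all bases in a remaining component have the same nonempty multiset of frozen tokens. By (1), every component has at most $u_0$ vertices.

Put the components one by one into any of the $k=\lceil|\mathcal V|/u\rceil$ shores that has room. If all fit, we are done. Otherwise every shore has more than $u-u_0$ vertices. Then fewer than $|\mathcal V|-k(u-u_0)\le|\mathcal V|u_0/u\le Q$ vertices lie outside the shores. □

## 3 Large separators

This section proves the following statement.

**Proposition 4** *If $G$ has value at most $\zeta$ and is $u'n_1$-spread, then $\mathrm{OPT}(\mathcal H,\infty,u')>gQ$.*

Assume for contradiction that a separator of size at most $gQ$ leaves only components of size at most $u'$. Call a swap or cover vertex *cut* if the separator contains all its copies. The cut vertices have total weight at most $g$.

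### 3.1 Clusters and lists

Link two states if their hyperedges share an uncut vertex. We call the resulting connected classes *clusters* and write $f(z)$ for the cluster of a state $z$. Each vertex lies in at most $n_1$ hyperedges, so a cluster has at most $u'n_1$ states.

We write a random state as a tuple $z=(z_1,\dots,z_D)$, and $z_{-i}$ denotes $z$ without its $i$-th token. If $f(x+a)\ne f(x+a')$, then $(x,a,a')$ is cut. Hence
$$\Pr[\text{resampling }z_i\text{ changes }f(z)]\le g\varepsilon^2=g^2/D. \tag{2}$$

Call a base $x$ *good* if the pairs $P$ with $(x,P)$ cut have density at most $g^{10}\varepsilon$, and *bad* otherwise. Markov's inequality gives
$$\Pr[x\text{ is bad}]\le g^{-9}. \tag{3}$$
For good $x$, apply Proposition 2 to the cut pairs, identifying a label with its value at $y_x$. This gives a set $\Lambda(x)$ of at most $2g^{44}$ labels. For bad $x$, put $\Lambda(x)=\emptyset$.

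Any two cover vertices $(x,(X,Y))$ and $(x,(X',Y'))$ lie in the hyperedge $x+(y_x,(X,X'))$. So all states containing an uncut cover vertex with base $x$ belong to a single cluster. Let $\Lambda^+(x)$ consist of $\Lambda(x)$ and this cluster, if there is one.

Given $z_{-i}$ and the location of $z_i$, the equations of $z_i$ are uniform, also after translating them to the reference location of $z_{-i}$. If an uncut pair covers them, then $f(z)\in\Lambda^+(z_{-i})$. Proposition 2 and a union bound over $i$ yield
$$\Pr\big[\exists i:\ z_{-i}\text{ good},\ z_i\text{ accepts no label of }\Lambda(z_{-i}),\ f(z)\notin\Lambda^+(z_{-i})\big]\le Dg^{-2}\varepsilon^2=1/g. \tag{4}$$

Given a center $p$, we identify $\sigma\in A$ with the label
$$y\longmapsto\sigma+\sum_{j:\ y_j\in\{e_j^2,e_j^3\}}\theta_{e_j}. \tag{5}$$
This identification depends only on $e_1,\dots,e_t$. An *item* is a cluster or a label. The *list* of a state is
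$$\mathcal L(z)=\{f(z)\}\cup\bigcup_{i\in[D]}\Lambda(z_{-i}).$$
It has at most $D^2$ items and does not depend on the order of the tokens.

### 3.2 Listed items are rare

Let $\varphi_p(v)=\Pr[v\in\mathcal L(z)\mid p]$, so that $\sum_v\varphi_p(v)\le D^2$. The next proposition is the only place where we use the hypotheses on $G$.

**Proposition 5** *With probability at least $1-1/D$, every $v\in\mathcal L(z)$ has $\varphi_p(v)<\exp(-D^6)$.*

*Proof* Put $\alpha=D^{-6}$ and $\Psi_p(v)=\varphi_p(v)^{1+\alpha}$. If $\varphi_p(v)\ge\exp(-D^6)$, then $\varphi_p(v)\le3\Psi_p(v)$. So it suffices to prove $\mathbb E\|\Psi_p\|_1\le1/(3D)$.

Let $\xi_j$ be the vector of the $j$-th coordinates of the $D$ locations, and define
$$\delta_{p,j}(v)=\mathbb E_{\xi_j}\big|\Pr[v\in\mathcal L(z)\mid p,\xi_j]-\varphi_p(v)\big|.$$
Given $p$, the vectors $\xi_j$ are independent. After conditioning on $v\in\mathcal L(z)$, their relative entropies with respect to their original laws therefore sum to at most $\ln(1/\varphi_p(v))$. By Pinsker's inequality, the average of $\delta_{p,j}(v)$ over $j$ is at most $\varphi_p(v)\sqrt{2\ln(1/\varphi_p(v))/t}$. Since $\varphi^\alpha\sqrt{2\ln(1/\varphi)}\le\alpha^{-1/2}$ for $0<\varphi\le1$, we get
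$$\mathbb E_j\sum_v\varphi_p(v)^\alpha\delta_{p,j}(v)\le D^2\cdot D^3/\sqrt t=D^{-3}. \tag{6}$$

Now let $p,p'$ differ only in $h_j$, and there by one. Fix $v$, and abbreviate the quantities at $p$ and $p'$ by $\varphi,\delta,\Psi$ and $\varphi',\delta',\Psi'$. The probability of $v\in\mathcal L(z)$ given $\xi_j$ is the same function for both centers. The two laws of $\xi_j$ have common mass at least $(1-1/D)^D\ge1/4$. Hence $|\varphi-\varphi'|\le4(\delta+\delta')$. We claim that
$$|\Psi-\Psi'|\le16\big(\varphi^\alpha\delta+\varphi'^\alpha\delta'\big). \tag{7}$$
Assume $\varphi\ge\varphi'$. If $\varphi'\ge\varphi/18$, then (7) follows from $\Psi-\Psi'\le2\varphi^\alpha(\varphi-\varphi')$ and $\varphi^\alpha\le2\varphi'^\alpha$. Otherwise, $\delta'\le2\varphi'$ gives $\varphi\le9\varphi'+4\delta\le\varphi/2+4\delta$, so that $\Psi\le8\varphi^\alpha\delta$.

Let $p^-$ and $p^+$ arise from $p$ by setting $h_j=0$ and $h_j=3D$. Summing (7) along the path and using (6), we obtain
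$$\mathbb E\|\Psi_p\|_1\le32(3D+1)D^{-3}+\mathbb E_{p,j}\sum_v\min\{\Psi_{p^-}(v),\Psi_{p^+}(v)\}. \tag{8}$$

Call $v$ *heavy* at a center if $\varphi(v)\ge\exp(-D^7)$ there. A center has at most $M=D^2\exp(D^7)$ heavy items. Items that are not heavy at both $p^-$ and $p^+$ contribute at most $2D^2\exp(-D)$ to the sum in (8).

Fix $j$ and all other coordinates of $p$. The token distributions at $p^-$ and $p^+$ depend only on the left and the right end of $e_j$, respectively. So every vertex of $G$ has a set of heavy clusters and a set of heavy labels, where we read labels as elements of $A$ by (5) without its $j$-th term. Let each vertex choose a random member of each set. If a set is empty, it uses a new color or an arbitrary label instead.

If $p^-$ and $p^+$ share a heavy label, the chosen labels satisfy $e_j$ with probability at least $M^{-2}$. As the value is at most $\zeta$, this applies to at most an $M^2\zeta$ fraction of the edges.

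If they share a heavy cluster, the chosen clusters coincide with probability at least $M^{-2}$. A cluster is heavy at $w$ only if it contains a state whose $j$-th coordinates all equal $w$. So it is chosen at most $u'n_1$ times. As $G$ is $u'n_1$-spread, this case also applies to at most an $M^2\zeta$ fraction of the edges.

The right-hand side of (8) is therefore at most $128D^{-2}+2D^2\exp(-D)+2D^2M^2\zeta\le1/(3D)$. □

### 3.3 Essential positions

Let $\pi_i(z,v)=\Pr[v\in\mathcal L(z)\mid p,z_{-i}]$. Put $K=D^4$. For a threshold $\tau\in\{K^{-1},K^{-2},\dots,K^{-K}\}$, call position $i$ *essential* for $v\in\mathcal L(z)$ if $\pi_i(z,v)\le\tau$.

**Definition 1** Given $p$, a state $z$ is *regular* if its tokens are distinct, every $v\in\mathcal L(z)$ has an essential position, and no $z_i$ accepts two labels of $\Lambda(z_{-i})$.

For $J\subseteq[D]$, a *$J$-copy* of $z$ is obtained by resampling the tokens in $J$ from $\mu_p$. A state $z$ and a $J$-copy $z'$ are *consistent* if both are regular and:

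(i) every $v\in\mathcal L(z)\cap\mathcal L(z')$ has the same essential positions in $z$ and $z'$, and none of them lies in $J$;

(ii) for $i\notin J$, the token $z_i$ accepts at most one label of $\Lambda(z_{-i})\cup\Lambda(z'_{-i})$.

Put $m=D/g^3$.

**Proposition 6** *There is a threshold $\tau$ such that, for every $J$ of size $m$ or $m+1$, a random state and a $J$-copy are consistent with probability at least $1-g^{-130}$.*

*Proof* Fix $p$ and an item $v$ with $\varphi=\varphi_p(v)<\exp(-D^6)$. For each $i$, the set of $z_{-i}$ with $\pi_i(z,v)>\tau$ has probability at most $\varphi/\tau$. By the Loomis–Whitney inequality [16] for product measures,
$$\Pr[\pi_i(z,v)>\tau\text{ for all }i\mid p]\le(\varphi/\tau)^{D/(D-1)}\le\varphi\exp(-D^5)K^{2K}\le\varphi/D^3 .$$
Sum over $v$ and use Proposition 5. Some listed item lacks an essential position with probability at most $2/D$.

Two tokens coincide with probability at most $D^2|W|^{-2r}\le1/D$. The equations of $z_i$ are independent of $p$, of the location of $z_i$, and of $z_{-i}$ and $z'_{-i}$. So the conditions on accepting two labels fail with probability $O(Dg^{88}\varepsilon^4)=O(g^{-131})$.

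It remains to consider (i). For $i\in J$, condition on $p$, $z'$ and $z_{-i}$. The probability that some $v\in\mathcal L(z')$ lies in $\mathcal L(z)$ with $i$ essential is at most $D^2\tau\le D^2/K$.

For $i\notin J$, condition on $p$, $z_{-i}$ and $z'_{-i}$. The probability that some $v\in\mathcal L(z)$ has $\pi_i(z',v)>K\pi_i(z,v)$ is at most $\sum_v\pi_i(z',v)/K\le D^2/K$.

The same bounds hold with $z$ and $z'$ exchanged. All these events together have probability at most $2/D$. Outside them, $\pi_i(z,v)$ and $\pi_i(z',v)$ are within a factor $K$ for every common item $v$ and every $i\notin J$. Each of the at most $D^3$ pairs $(v,i)$ then violates (i) for at most one threshold.

For a uniform threshold, (i) thus fails with probability at most $3/D$. The failure probability depends on $J$ only through its size. So some threshold makes it at most $6/D$ for both sizes. □

We fix this threshold, and we fix a linear order on all tokens.

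### 3.4 Chains

Let $z$ be regular and $v\in\mathcal L(z)$. The *chain* of $v$ is the sequence $v_1,i_1,v_2,i_2,\dots$ defined as follows. Start with $v_1=v$. Let $i_n$ be the essential position of $v_n$ whose token comes first in the order. If $z_{i_n}$ accepts a label of $\Lambda(z_{-i_n})$, this label is $v_{n+1}$. Otherwise the chain stops at $i_n$.

A chain is infinite exactly if it repeats a position. The definition commutes with permutations of the positions.

The next proposition says that if an item can be guessed without the tokens in $J$, then its entire chain avoids $J$. The error does not depend on the length of the chain.

**Proposition 7** *Let $|J|\in\{m,m+1\}$. Let $\mathcal M$ be a possibly random set of at most $M$ items that is independent of the tokens in $J$, given $p$ and the tokens outside $J$. Then, for every integer $N\ge2$,*
$$\Pr[z\text{ is regular and the chain of some }v\in\mathcal M\cap\mathcal L(z)\text{ visits }J]\le M/N+N^2g^{-130}.$$

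*Proof* Take $N$ independent $J$-copies of $z$ and use the same set $\mathcal M$ for all of them. They are pairwise consistent except with probability $N^2g^{-130}$.

Consider two consistent copies that both list $v$. By (i), their chains from $v$ have the same first position, and it lies outside $J$. By (ii), if both chains continue, they continue with the same label. By induction, the two chains agree until one of them stops, and their common part avoids $J$. So at most one of them visits $J$.

Among pairwise consistent copies, each $v\in\mathcal M$ therefore causes the event in at most one copy. At most $M$ copies are affected in total, and the claim follows by exchangeability. □

### 3.5 Proof of Proposition 4

Let $J$ be a uniform $m$-subset of $[D]$, independent of $(p,z)$. We call the chain of $f(z)$ the *main chain*.

**The main chain is short** Let $z'$ be a $J$-copy of $z$. Resampling one token at a time and using (2), we get
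$$\Pr[f(z)\ne f(z')]\le mg^2/D=1/g. \tag{9}$$
Apply Proposition 7 with $\mathcal M=\{f(z')\}$ and $N=g$. With probability $1-o(1)$, the state $z$ is regular and its main chain avoids $J$.

A fixed set of $g^4$ positions avoids $J$ with probability at most $\exp(-g)$. So with probability $1-o(1)$, the main chain also visits fewer than $g^4$ distinct positions.

**Endings** Define the *ending* of a regular state as follows.

1. If the main chain is infinite, let $i$ be the first position visited a second time, and let $v$ be the label that follows it. The ending is $(i,v)$.
2. If the main chain stops at $i$ and $f(z)\in\Lambda^+(z_{-i})$, the ending is $(i,f(z))$.
3. If the main chain stops at $i$ and $f(z)\notin\Lambda^+(z_{-i})$, the ending is $(i,\bot)$.

In the first two cases, the ending $(i,v)$ satisfies
$$v\in\Lambda^+(z_{-i})\cap\mathcal L(z),\quad\text{and the chain of }v\text{ visits }i. \tag{10}$$

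Put $\kappa=1/(2g^5)$. Call a regular $z$ *stable* if, given $p$, $J$ and $z$, a $J$-copy has the same ending with probability at least $\kappa$. We claim that $z$ is stable with probability $1-o(1)$.

Take $N=g^5$ independent $J$-copies, and one further $J$-copy $z^0$. Call one of the $N$ copies *typical* if it is regular, lies in the cluster $f(z^0)$, and has a main chain with fewer than $g^4$ distinct positions. By (9) and the previous step, each copy is typical with probability $1-o(1)$.

The $N$ copies are pairwise consistent with probability $1-o(1)$. In that case, the main chains of the typical copies are initial segments of one another, as in the proof of Proposition 7. The finite ones have fewer than $g^4$ positions, and the infinite ones coincide. So the typical copies have at most $2g^4$ different endings.

By exchangeability, the first copy shares its ending with another of the $N$ copies with probability at least $1-2g^4/N-o(1)=1-o(1)$. A copy that is not stable does so with conditional probability at most $N\kappa=1/2$. This proves the claim.

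We have shown that, with probability $1-o(1)$,
$$z\text{ is stable and its ending }(i,v)\text{ has }i\notin J. \tag{11}$$
We now show that (11) has probability $o(1)$.

**The case $v=\bot$** By (4), this case occurs with $z_{-i}$ good with probability at most $1/g$.

To treat bad $z_{-i}$, fix $p$, $J$, a position $i\notin J$, and the tokens outside $J\cup\{i\}$. By symmetry among the remaining $m+1$ positions, the ending is $(i,\bot)$ with probability at most $1/(m+1)$.

Let $T$ be the set of tokens $a$ for which this probability is at least $\kappa$ when we also condition on $z_i=a$. Then $\mu_p(T)\le1/(\kappa m)$. A stable state with ending $(i,\bot)$ has $z_i\in T$.

Given $p$ and $J$, the set $T$ is determined by $z_{-i}$, and $z_i$ is independent of $z_{-i}$. By (3), the probability that $z_{-i}$ is bad and $z_i\in T$ for some $i\notin J$ is at most $Dg^{-9}/(\kappa m)=2/g$.

**The case $v\ne\bot$** For a set $J'$ of size $m+1$, form a base $x$ from the tokens of $z$ outside $J'$ and $m$ fresh tokens from $\mu_p$. Let $\mathcal M(J')$ be the set of items that lie in $\Lambda^+(x)$ with probability at least $\kappa$. This set depends only on $p$ and the tokens outside $J'$, and
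$$|\mathcal M(J')|\le(2g^{44}+1)/\kappa\le g^{50}.$$

Suppose that (11) holds with $v\ne\bot$, and put $J'=J\cup\{i\}$. Every $J$-copy $z'$ with the same ending has $v\in\Lambda^+(z'_{-i})$ by (10). Moreover, $z'_{-i}$ is distributed as $x$. Stability gives $v\in\mathcal M(J')$. By (10), the chain of $v$ in $z$ visits $J'$. So the event of Proposition 7 occurs for $J'$.

The position $i$ is determined by $(p,z)$. Given $(p,z)$, each $(m+1)$-set therefore arises as $J\cup\{i\}$ with probability at most $1/\binom Dm\le g^3/\binom D{m+1}$. Proposition 7 with $N=g^{54}$ bounds the probability of this case by
$$g^3\big(g^{-4}+g^{108}g^{-130}\big)=o(1).$$

Hence (11) has probability both $1-o(1)$ and $o(1)$. For large $g$, this contradiction proves Proposition 4. □

## 4 Hardness and integrality gap

Given a sufficiently large $u$, let $g$ be the largest power of two with $D^{28}=g^{6188}\le\log u$. Then $u\ge Du_0$ and $(g-1)/6\ge(\log u)^c$.

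*Proof of Theorem 1* Apply Proposition 1(b) with $n_0=u'n_1$. This choice is legitimate because $\Delta$, and hence $n_1$, does not depend on $n_0$. Construct $\mathcal H$ and put $b=6Q$. Propositions 3 and 4 give the two cases. □

*Proof of Corollary 1* Take $u'=(u+1)D$, and replace the hyperedges of $\mathcal H$ by cliques. In the yes-case, deleting at most $6Q$ vertices leaves components of size at most $u$. The remaining graph has all four properties.

Conversely, each property implies treewidth at most $u$. An $n$-vertex graph of treewidth at most $u$ can be split into components of size at most $u'$ by deleting at most $(u+1)n/u'$ vertices [8, Lemma 10]. Here that number is at most $Q$. So in the no-case, each property requires more than $(g-1)Q$ deletions. □

*Proof of Corollary 2* Construct $\mathcal H$ from the game of Proposition 1(a) with $n_0=u'n_1$. By Proposition 4, it suffices to show $|\mathcal V|-z_{\mathrm{MLP}}\le6Q$.

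For a coherent multiset $x_0$ and a label $\sigma$ of $x_0$, let $R(x_0,\sigma)$ consist of all copies of the vertices $(x,a,a')$ and $(x,P)$ such that:

- $x$ contains $x_0$, and the tokens of $x$ accepting $\sigma$ are exactly those of $x_0$;
- neither $a$ nor $a'$ accepts $\sigma$, respectively, $P$ does not accept $\sigma$.

By (1), this set has at most $u$ vertices. For each pair $(x_0,\sigma)$, add $1/|A|$ to the variable of $R(x_0,\sigma)$.

If the hyperedge $z$ meets $R(x_0,\sigma)$, then $x_0$ is the multiset of tokens of $z$ that accept $\sigma$. Since $z$ has $|A|$ labels, at most $|A|$ pairs contribute to its constraint. So the solution is feasible.

Each token accepts a uniform label with probability $\varepsilon^2$, independently of the other tokens. A uniform pair $P$ accepts it with probability at most $2\varepsilon$. As in Proposition 3, the uncovered weight is at most 6. □

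## 5 Conclusion

Under the Unique Games Conjecture and $\mathcal P\ne\mathcal{NP}$, the best polynomial-time approximation ratio for the CHVS with fixed capacity $u$ and $k=\infty$ is $(\log u)^{\Theta(1)}$. Under the same assumptions, any lower bound on the separator size that is computable in polynomial time for fixed $u$ misses the optimum by a factor $(\log u)^c$ on some instances. This includes the shore relaxation with any polynomial-time cutting planes and preprocessing.

The result is asymptotic, and its capacities are far larger than those in the experiments of [1]. It also leaves the exponent of $\log u$ open between $1/7000$ and $1$.

## References

1. Bastubbe, M., Lübbecke, M.E.: A branch-and-price algorithm for capacitated hypergraph vertex separation. Math. Program. Comput. **12**, 39–68 (2020)
2. Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M., Sudan, M.: Linearity testing in characteristic two. IEEE Trans. Inf. Theory **42**(6), 1781–1795 (1996)
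3. Borndörfer, R., Ferreira, C.E., Martin, A.: Decomposing matrices into blocks. SIAM J. Optim. **9**(1), 236–269 (1998)
4. Bui, T.N., Jones, C.: Finding good approximate vertex and edge partitions is NP-hard. Inf. Process. Lett. **42**(3), 153–159 (1992)
5. Erdős, P., Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe **12**, 251–257 (1963)
6. Feldmann, A.E., Karthik C.S., Lee, E., Manurangsi, P.: A survey on approximation in parameterized complexity: hardness and algorithms. arXiv:2006.04411 (2020)
7. Golowich, L.: Improved product-based high-dimensional expanders. In: APPROX/RANDOM (2021)
8. Gupta, A., Lee, E., Li, J., Manurangsi, P., Włodarczyk, M.: Losing treewidth by separating subsets. In: SODA (2019). Numbering as in arXiv:1804.01366
9. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC (2002)
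10. Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. **37**(1), 319–357 (2007)
11. Khot, S., Minzer, D., Safra, M.: On independent sets, 2-to-2 games, and Grassmann graphs. In: STOC (2017)
12. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. Syst. Sci. **74**(3), 335–349 (2008)
13. Kopparty, S., Lev, V.F., Saraf, S., Sudan, M.: Kakeya-type sets in finite vector spaces. J. Algebraic Combin. **34**, 337–355 (2011)
14. Lee, E.: Partitioning a graph into small pieces with applications to path transversal. In: SODA (2017). arXiv:1607.05122
15. Liu, S., Mohanty, S., Yang, E.: High-dimensional expanders from expanders. In: ITCS (2020)
16. Loomis, L.H., Whitney, H.: An inequality related to the isoperimetric inequality. Bull. Am. Math. Soc. **55**, 961–962 (1949)
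17. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Ann. Math. **171**(1), 295–341 (2010)
18. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
19. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3), 763–803 (1998)
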